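# On the Battery Equivalent of Lookahead for Energy Harvesting Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an energy harvesting transmitter that has a battery of capacity $B$ and sees the next $w$ energy arrivals. We ask how much additional capacity $\Delta(B,w)$ a transmitter without lookahead needs to reach the same throughput. The question is answered asymptotically, as $B$ and $w$ grow at arbitrary relative rates, for every fixed bounded i.i.d. arrival distribution with variance $\sigma^2>0$. If $w=o(B^2)$, then $\Delta\sim\kappa\sigma\sqrt w$, where $\kappa$ depends on neither the arrival distribution nor the channel gain, and $2<\kappa\le4.45$. Longer windows are described by a universal scaling function, with saturation at $(\sqrt6-1)B$. The square-root law follows from matching bounds in terms of two one-sided problems, one for a nearly empty battery and one for a nearly full battery. It is also shown that, for $w=o(B^2)$, repeatedly solving the offline problem over the window is asymptotically worse than the best policy with no lookahead.

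## I. Introduction

A transmitter powered by energy harvesting (EH) loses throughput because its supply fluctuates and its rate is concave in power. Storage and advance knowledge of the supply both reduce this loss. Most work on power control fixes the storage and adopts one of two extreme assumptions about the knowledge.

In online power control, arrivals are learned as they occur. Universally near-optimal and maximin optimal policies are given in [1] and [2]. For a large battery, a policy with loss $O((\log B)^2/B^2)$ appears in [3].

In offline power control, all arrivals are known beforehand. The optimal cumulative consumption is then a taut string between the energy causality and overflow constraints [4], [5].

Zibaeenejad, Yang, and Chen [6] connected the two models by a lookahead window of $w$ slots. They solved the case in which every nonzero arrival fills the battery. For other distributions they gave a Bellman equation in $w+1$ variables and a heuristic policy. Numerically effective policies for one-step lookahead have since been proposed [7]. The amount of lookahead needed has also been studied in admission control [8], [9].

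The closest mathematical results concern following a Wiener process inside a strip of unit width with least quadratic effort. Without knowledge of the future, the optimal effort per unit time is $\pi^2$ (see [10] and [11, Sec. 5]). With complete knowledge it is a constant [11], identified as $\pi^2/6$ in [12]; see [13] for random walks. These works do not treat a finite preview.

In this paper, we measure lookahead in units of battery capacity. For a fixed bounded i.i.d. arrival distribution, we find the exchange rate as $B,w\to\infty$. A window contains energy of order $w$, but up to $w$ of order $B^2$ it is worth capacity of order only $\sqrt w$. A diffusion limit alone does not show this: for $w=o(B^2)$, the effect of lookahead is a lower-order term that vanishes in the limit. We therefore prove bounds whose errors do not grow with $B$. The two endpoint constants above are due to earlier work. To our knowledge, the results for finite windows are new.

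Section II defines the problem, and Section III gives a reduction and a diffusion limit. The main result is stated in Section IV and developed in Section V. Section VI treats the receding-horizon policy, and Section VII concludes. Proofs are in the appendices.

*Notation:* $C$ denotes a positive constant that depends only on the arrival distribution and the reward, and may change between occurrences. In hypotheses it is taken sufficiently large. We write $x\sim y$ if $x/y\to1$. The oscillation of a path is its maximum minus its minimum. A *seed* is auxiliary randomness independent of the arrivals.

## II. Problem Definitions

The arrivals $E_1,E_2,\ldots$ are i.i.d. on $[0,M]$, with mean $\mu$ and variance $\sigma^2>0$. Their distribution does not vary with $B$ or $w$. In slot $t$ the transmitter spends $A_t\in[0,B_t]$, where
$$B_1=\min\{E_1,B\},\qquad B_{t+1}=\min\{B_t-A_t+E_{t+1},B\}.$$
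It earns $\mathcal R(A_t)$. The reward $\mathcal R$ may be any increasing $C^4$ function on $[0,\infty)$ with $\mathcal R''<0$. The main example is the Gaussian channel, $\mathcal R(a)=\frac12\log_2(1+\gamma a)$.

**Definition 1.** A policy has window $w\in\{0,1,\ldots,\infty\}$ if each $A_t$ is a function of $(E_j)_{j\le t+w}$. The maximum average throughput over such policies is
$$\Gamma^*(B,w)\triangleq\sup\ \liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\mathcal R(A_t).$$

**Definition 2.** The *battery equivalent* of the window is
$$\Delta(B,w)\triangleq\inf\{x\ge0:\Gamma^*(B+x,0)\ge\Gamma^*(B,w)\}.$$

Except in Section IV, we choose the unit of energy so that $\sigma=1$.

## III. A Reduced Problem and Its Diffusion Limit

Let $\xi_t=E_t-\mu$, $S_t=\xi_1+\cdots+\xi_t$, and $I=[\mu-M,\mu]$. For $u\in I$, define the cost of spending $\mu-u$ by
$$c(u)\triangleq\frac{2}{|\mathcal R''(\mu)|}\big(\mathcal R(\mu)-\mathcal R'(\mu)u-\mathcal R(\mu-u)\big).\tag{1}$$
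Extend $c$ to a $C^2$ function on $\mathbb R$ with $c''$ constant on each side of $I$. Then $1/C\le c''\le C$ and $|c(u)-u^2|\le C|u|^3$. Also, $c(u)=u^2+\alpha u^3+O(u^4)$ for some $\alpha$.

A *$(b,w)$-process* is a sequence $X_t\in[0,b]$ in which $X_t$ is a function of $(\xi_j)_{j\le t+w}$ and a seed. Its controls are $u_t=X_t-X_{t-1}-\xi_t$. Taking the infimum over such processes, put
$$G(b,w)\triangleq\inf\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^Tc(u_t),\qquad \ell(b,w)\triangleq\frac{\pi}{\sqrt{G(b,w)}}-b.$$
For finite $w$, we also use the *projected level*
$$Y_t\triangleq X_t+S_{t+w}-S_t,\qquad\text{so that}\qquad Y_t=Y_{t-1}+\xi_{t+w}+u_t.\tag{2}$$

**Lemma 1.** $G(b,w)$ is unchanged if $X_0$ is prescribed and $u_t\in I$ is required. For $B>M$,
$$G(B,w)\le\frac{2(\mathcal R(\mu)-\Gamma^*(B,w))}{|\mathcal R''(\mu)|}\le G(B-M,w).\tag{3}$$
For finite $w$, we have $G(b+2Mw,0)\le G(b,w)$.

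Let $W$ be a standard Wiener process. For $L>0$ and $\theta\in(0,\infty]$, define
$$\Lambda(L,\theta)\triangleq\inf\ \limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tu_t^2\,dt.$$
The infimum is over processes $X_t=L/2+W_t+\int_0^tu_s\,ds$ that stay in $[0,L]$, with $X_t$ determined by $(W_s)_{s\le t+\theta}$ and a seed.

**Theorem 1.** The function $\Lambda(1,\cdot)$ is finite, continuous, and nonincreasing on $(0,\infty]$, with $\Lambda(1,\infty)=\pi^2/6$. If $b\to\infty$ and $w/b^2\to\theta\in(0,\infty]$, then $b^2G(b,w)\to\Lambda(1,\theta)$.

## IV. Battery Equivalent for Bounded Energy Arrivals

Define
$$\phi(\theta)\triangleq\frac{\pi}{\sqrt{\Lambda(1,\theta)}}-1.$$
This function depends on neither the arrival distribution nor the reward.

**Theorem 2.** Fix a bounded i.i.d. arrival distribution with variance $\sigma^2>0$ and a reward as in Section II.

1) As $B\to\infty$, uniformly in $w\in\{0,1,\ldots,\infty\}$,
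$$\mathcal R(\mu)-\Gamma^*(B,w)=\frac{\pi^2\sigma^4|\mathcal R''(\mu)|}{2\,\big(B+\Delta(B,w)+O(1)\big)^2}.$$
For each fixed finite $w$, $\Delta(B,w)=O(1)$.

2) As $\min\{B,w\}\to\infty$,
$$\Delta(B,w)\sim B\,\phi(\sigma^2w/B^2).$$

3) The function $\phi$ is positive, continuous, and nondecreasing, with $\phi(\infty)=\sqrt6-1$. There is an absolute constant $\kappa\in(2,4.45]$ such that $\phi(\theta)\sim\kappa\sqrt\theta$ as $\theta\to0$. In particular,
$$\Delta(B,w)\sim\kappa\,\sigma\sqrt w\qquad\text{if }w\to\infty\text{ and }w=o(B^2).$$

**Remark 1.** By parts 1 and 2, as $\min\{B,w\}\to\infty$,
$$\frac{\Gamma^*(B,w)-\Gamma^*(B,0)}{\Gamma^*(B,\infty)-\Gamma^*(B,0)}\sim\frac65\left(1-\frac1{(1+\phi(\sigma^2w/B^2))^2}\right).$$
For $w=o(B^2)$, this fraction is asymptotic to $\frac{12}{5}\kappa\sigma\sqrt w/B$. A window of order $B^2/\sigma^2$ is thus necessary and sufficient to close any fixed fraction in $(0,1)$ of the online–offline gap. A window of $B/\mu$ slots, the time needed to harvest a full battery, closes a vanishing fraction.

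## V. A Boundary-Episode Approach for Characterizing $\kappa$

By (2), the projected level is a controlled random walk, just as the battery level is without lookahead. The difference is that it may leave $[0,b]$, provided that the next $w$ controls repay the excess. Repaying an amount $x$ costs about $x^2/w$, which suggests that each end of the battery moves outward by order $\sqrt w$. Representing a boundary effect by a shifted boundary is familiar from corrected diffusion approximations [14]. Here the shift is defined by a control problem.

**Definition 3.** Fix $w\ge1$ and $r>0$. An *episode* is a sequence of real controls $u_t$, each a function of $\xi_1,\ldots,\xi_t$ and a seed, such that
$$r+S_{t-w}+U_t\ge0\qquad\text{for }w\le t<\tau.\tag{4}$$
Here $U_t=u_1+\cdots+u_t$ and $\tau=\inf\{t:S_t+U_t\ge r\}$. The cost of the episode is $\mathbb E\sum_{t\le\tau}c(u_t)$.

An episode carries the projected level from $r$ to $2r$, and (4) expresses energy causality. Let $J_-$ be the infimum of the cost. Define $J_+$ in the same way, with $\xi_t$ and $c(u)$ replaced by $-\xi_t$ and $c(-u)$. The *boundary shifts* $d_\pm=d_\pm(r,w)>-r$ are defined by
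$$J_\pm=2\ln\frac{2r+d_\pm}{r+d_\pm}.\tag{5}$$
The right side is the cost of the same passage for a Wiener process without lookahead that must stay above $-d_\pm$.

**Lemma 2.** Let $r\ge C\sqrt w$. An episode of cost $J$ satisfies $\mathbb E\tau\le Cr^2(1+J)$. Moreover, $1/C\le J_\pm\le C$, so $r/C\le r+d_\pm\le Cr$. The infima may be restricted to episodes with $u_t\ge0$ and $S_\tau+U_\tau\le r+M$.

### A. A Lower Bound

We use a memoryless control in the interior and nearly optimal episodes at the two ends. Unusual arrivals can make this scheme violate the battery constraints. A little extra lookahead and capacity suffice to repair the violations.

**Theorem 3.** Let $n$ be an integer with $M^2\le n\le w$. If $r^2\ge Cw^3/n^2$ and $b\ge Cr$, then
$$\ell(b+2\sqrt n,\,w+n)\ge d_-+d_+-2\sqrt n-C\left(1+\frac{r^3}{b^2}+\frac{w^3}{n^2r}\right).$$

### B. An Upper Bound

Conversely, every process can be cut into interior steps and episodes.

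**Theorem 4.** If $w\ge1$, $r\ge C\sqrt w$, and $b\ge Cr$, then
$$\ell(b,w)\le d_-+d_++C\left(1+\frac{r^3}{b^2}\right).$$

Since $d_\pm$ do not depend on $b$, the two bounds compare batteries of very different sizes. Combined with Theorem 1, they give the square-root law.

**Proposition 1.** For each fixed finite $w\ge0$, $\ell(b,w)=O(1)$ as $b\to\infty$. The limit $\kappa\triangleq\lim_{\theta\to0}\phi(\theta)/\sqrt\theta$ exists and is finite. If $w\to\infty$ and $w=o(b^2)$, then $\ell(b,w)/\sqrt w\to\kappa$.

**Proposition 2.** $2<\kappa\le4.45$.

## VI. Comparison with the Receding-Horizon Policy

The baseline policy $\overline\omega_w$ of [6] maximizes the total reward of slots $t,\ldots,t+w$ and applies the first action of that plan. Its loss does not tend to zero as the battery grows.

**Proposition 3.** For all $B\ge M$ and finite $w\ge1$, the average throughput of $\overline\omega_w$ is at most $\mathcal R(\mu)-1/(Cw)$.

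By Theorem 2, if $w=o(B^2)$, the loss of $\overline\omega_w$ exceeds the optimal online loss by a factor that tends to infinity.

## VII. Conclusion

For bounded i.i.d. arrivals and a large battery, a long window with $w=o(B^2)$ is worth about $\kappa\sigma\sqrt w$ of capacity, and complete foresight is worth about $(\sqrt6-1)B$. To leading order, the exchange rate depends on the arrival distribution only through its variance. We have not found $\kappa$ or $\phi$ in closed form, and the proofs do not cover unbounded or dependent arrivals.

## Appendix A: Proofs of Results in Section III

We repeatedly use the standard bound
$$\mathbb E\,\Omega^p\le C_p\,n^{p/2},\tag{6}$$
where $\Omega$ is the oscillation of $S$ or $W$ over an interval of length $n$.

*Proof of Lemma 1.* Changing finitely many $X_t$ does not affect the average cost, so $X_0$ may be prescribed.

Given $X$, put $X'_0=X_0$ and let $u'_t$ be the projection of $X_t-X'_{t-1}-\xi_t$ onto $I$. Since $-\xi_t\in I$, the resulting $X'_t$ lies between $X'_{t-1}$ and $X_t$. Thus $X'$ is a $(b,w)$-process.

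Let $D_t=X_t-X'_t$ and $P(x)=\max_{z\in I}c'(z)x\ge0$. If $D_t>0$, then $u'_t$ is the right endpoint of $I$, and if $D_t<0$, it is the left endpoint. By convexity,
$$c(u_t)-c(u'_t)\ge c'(u'_t)(D_t-D_{t-1})\ge P(D_t)-P(D_{t-1}).\tag{7}$$
Summing proves the first assertion. Note that (7) also holds if $u_t\le\mu$ and $c(u_t)$ is computed from formula (1) instead of the extension.

Given a policy, put $X_0=0$ and $X_t=B_t-A_t$. Then $0\le A_t\le\mu-u_t$, and $\mathbb E\sum_{t\le T}u_t$ is bounded. Hence (1) and (7) give the left inequality of (3).

Conversely, take a $(B-M,w)$-process with $X_0=0$ and $u_t\in I$. Averaging over its seed does not increase its cost. Then $A_t=\mu-u_t$ is an admissible policy with $B_t=X_{t-1}+E_t\le B$. This gives the right inequality.

Finally, $X'_{t+w}=Y_t+Mw$ defines a $(b+2Mw,0)$-process whose controls are those of $X$, delayed by $w$ slots. ∎

**Lemma 3 (Bridges).** Consider a block of $n\ge M^2$ slots whose arrivals are known. Any two levels $x,x'$ can be joined by a path that stays within $\sqrt n$ of their linear interpolation and costs at most
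$$C\big((x'-x)^2/n+\Xi\big).$$
Here $\Xi$ depends only on the arrivals in the block, and $\mathbb E\,\Xi^2\le C$. The same holds in the Wiener model for every real $n>0$.

*Proof.* Split the block into $j$ pieces with lengths in $[n/(2j),2n/j]$. Let $j^*$ be the least $j$ for which $S$ has oscillation at most $\sqrt n$ on every piece. In discrete time, $j=n$ qualifies. By (6) with $p=14$, $\Pr\{j^*>j\}\le Cj^{-6}$.

Let $\tilde S$ interpolate $S$ linearly on these $j^*$ pieces. Its squared slopes sum, or integrate, to at most $2(j^*)^2$. The path $x+(x'-x)t/n+S_t-\tilde S_t$ has the required properties with $\Xi=(j^*)^2$. ∎

*Proof of Theorem 1.* Bridges from $L/2$ to $L/2$ on blocks of length $\min\{\theta,L^2/4\}$ show that $\Lambda$ is finite. Convex combinations of processes show that it is convex in $L$. Brownian scaling gives
$$\Lambda(aL,a^2\theta)=a^{-2}\Lambda(L,\theta).$$
Hence $\Lambda$ is continuous on $(0,\infty)^2$. Monotonicity is clear.

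Consider the least value of $\int_0^Tg'(t)^2dt$ subject to $g(0)=0$ and $|g-W|\le1/2$ on $[0,T]$. Its expectation divided by $T$ has the same limit with or without the condition $g(T)=W_T$ [11, Prop. 3.1], and this limit is $\pi^2/6$ [12]. The version with a free end gives $\Lambda(1,\infty)\ge\pi^2/6$. Concatenating minimizers with fixed ends on blocks of length $\theta$ gives $\lim_{\theta\to\infty}\Lambda(1,\theta)\le\pi^2/6$.

Now fix a small $h>0$, and put $\delta=h^{1/4}$ and $n=\lceil hb^2\rceil$. By the central limit theorem and convergence of second moments, $(\xi_j)_{j\le n}$ and $(W_t)_{t\le h}$ can be coupled so that $\mathbb E(S_n/b-W_h)^2\to0$. Use independent copies of this coupling on successive blocks. Either noise can then be simulated from the other, block by block, with a seed.

Take a process in one model and let $x_k\in[0,1]$ be its levels at the block ends, with discrete levels measured in units of $b$. By Jensen's inequality, the cost of a block is at least that of the constant control joining its ends. In the two models, these constant-control costs are
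$$n\,c\!\left(\frac{b(x_{k+1}-x_k)-(S_{(k+1)n}-S_{kn})}{n}\right)\quad\text{and}\quad\frac{\big(x_{k+1}-x_k-(W_{(k+1)h}-W_{kh})\big)^2}{h}.$$
Their expectations differ by $o(1)$, uniformly in $k$ and in the process. This follows from the coupling, (6), and $|c(u)-u^2|\le C|u|^3$.

In the other model, join the same levels $x_k$. Use the constant control if the scaled noise has oscillation at most $\delta$ in the block, and a bridge otherwise. The path stays within $\delta$ of the linear interpolation of the $x_k$. By (6) with $p=24$, a bridge is used with probability at most $Ch^6$. By the Cauchy–Schwarz inequality, bridges add expected cost at most $Ch^2$ per block.

The construction needs at most two additional blocks of lookahead. Therefore, for $0<\theta'<\theta-2h$,
$$\limsup b^2G(b,w)\le\Lambda(1-2\delta,\theta')+Ch,$$
$$\liminf b^2G(b,w)\ge\Lambda(1+2\delta,\theta+3h)-Ch.$$
Let $h\to0$ and $\theta'\uparrow\theta$. ∎

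## Appendix B: Proof of the Result in Section IV

*Proof of Theorem 2.* Take $\sigma=1$ and define $\hat B(B,w)$ by
$$\mathcal R(\mu)-\Gamma^*(B,w)=\frac{\pi^2|\mathcal R''(\mu)|}{2\hat B(B,w)^2}.$$
By (3),
$$\ell(B-M,w)-M\le\hat B(B,w)-B\le\ell(B,w).\tag{8}$$
Proposition 1 gives $\hat B(B,0)=B+O(1)$. Definition 2 then gives $\Delta(B,w)=\hat B(B,w)-B+O(1)$, uniformly in $w$. Together with Proposition 1, this proves part 1.

The properties of $\phi$ follow from Theorem 1 and Propositions 1 and 2.

For part 2, pass to a subsequence along which $w/B^2\to\theta\in[0,\infty]$. If $\theta>0$, both bounds in (8) are asymptotic to $B\phi(\theta)$ by Theorem 1. If $\theta=0$, both are asymptotic to $\kappa\sqrt w\sim B\phi(w/B^2)$ by Proposition 1. ∎

## Appendix C: Proofs of Results in Section V

*Proof of Lemma 2.* Let $n=\lceil2r^2\rceil$ and $t=kn$. The event $S_{t+n}-S_t\ge3r$ is independent of $\{\tau>t\}$ and has probability at least $1/C$. Suppose that it occurs and $\tau>t+n$. Then (4) at time $t+w$ gives $U_{t+n}-U_{t+w}<-r$, so slots $t+1,\ldots,t+n$ cost at least $1/C$. Only one block can contain $\tau$, and hence
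$$\sum_{k\ge0}\Pr\{\tau>kn\}\le C(1+J).$$
This bounds $\mathbb E\tau$. For $J<\infty$, Wald's identity and the Cauchy–Schwarz inequality give $r\le\mathbb EU_\tau\le Cr\sqrt{J(1+J)}$, so $J\ge1/C$.

For the upper bound, put $Z_t=r+S_t+U_t$ and use $u_t=4M^2/Z_{t-1}$. Then $Z_t\ge3M$ and $u_t>0$, so (4) holds. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the conditional drift of $\ln Z_t$ is at least $(2M^2-1)Z_{t-1}^{-2}\ge Z_{t-1}^{-2}$. As $Z_t\le3r$ up to time $\tau$, we get $\mathbb E\sum_{t\le\tau}Z_{t-1}^{-2}\le\ln3$. The cost is thus at most $C$.

Finally, replacing $u_t$ by $\max\{u_t,0\}$ preserves (4) and increases neither the duration nor the cost. The last control can then be reduced to $\max\{r-S_\tau-U_{\tau-1},0\}$. The same arguments apply to $J_+$. ∎

The next lemma gives a discrete version of the classical potential $-2\ln\sin$ associated with the principal Dirichlet eigenfunction (cf. [10], [11]). It includes corrections for the skewness of $\xi$ and of $c$.

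**Lemma 4.** For every $N\ge1$ there is a constant $C_N$ with the following property. Let $y_-<y_+$, and put
$$\lambda=\frac{\pi^2}{(y_+-y_-)^2},\qquad\rho(y)=\min\{y-y_-,\,y_+-y\}.$$
Suppose that $|H|\ge C_N$ and $\eta\triangleq1+|H|/r+\lambda r^3\le r/C_N$. Then there is a smooth convex function $f$ on $\{\rho\ge r/(2N)\}$, with $v\triangleq-f'/2$ satisfying $|v|\le4N/r$, such that:

(a) For $x,x'\in[r/N,Nr]$, both $f(y_-+x)-f(y_-+x')$ and $f(y_+-x)-f(y_+-x')$ are within $C_N\eta/r$ of $2\ln(x'/x)$.

(b) If $H<0$ and $\rho(y)\ge r/N$, then
$$c(v(y))+\mathbb Ef(y+\xi+v(y))\le f(y)+\lambda-\frac{|H|}{32\rho(y)^4}.$$

(c) If $H>0$ and $\rho(y)\ge r/N$, then
$$\mathbb E\min_{|u|\le M}\{c(u)+f(y+\xi+u)\}\ge f(y)+\lambda.$$

*Proof.* Implied constants may depend on $N$. Put $a=4N/r$ and $\beta=\frac23\mathbb E\xi^3$. For $|z|\le a$, let
$$q=z^2+\lambda,\qquad F(z)=q(1+\beta z+Hq)-\alpha z^3.$$
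The hypotheses make $q$ and $|H|q$ small. Thus $q/2\le F\le2q$ and
$$\frac1F=\frac1q-\frac{\beta z-\alpha z^3/q}{q}+O(|H|).\tag{9}$$
Define $y(z)=y_-+1/a+\int_z^a dx/F(x)$. For $1/(2Nr)\le z\le a$, (9) gives
$$y(z)=y_-+1/z+O(\eta).$$
The middle term of (9) is odd, so $\int_{-z}^zdx/F(x)=\pi/\sqrt\lambda-2/z+O(\eta)$. Hence
$$y(-z)=y_+-1/z+O(\eta).$$
Let $v$ be the inverse of $z\mapsto y(z)$, and let $f'=-2v$. The last two displays give the asserted domain and, by integration, (a).

From now on evaluate $q$ and $F$ at $v(y)$. Since $v'=-F$, we have $|(q^{-1/2})'|\le2$. Consequently $q\ge1/(4\rho^2)$, and $q$ changes by a bounded factor over distances up to $2M$. With $e=q^2+|H|q^{5/2}$, differentiation gives
$$f''=2F,\qquad f'''=-4vq+O(e),\qquad f''''=O(q^2).$$
Taylor's formula now yields
$$\begin{aligned}c(v)+\mathbb Ef(y+\xi+v)-f(y)&=-v^2+\alpha v^3+F-\beta vq+O(e)\\&=\lambda+Hq^2+O(e).\end{aligned}$$
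For large $C_N$, the error is at most $|H|q^2/4$. This proves (b).

For each $\xi$, the function $u\mapsto c(u)+f(y+\xi+u)$ has second derivative at least $1/C$. Its derivative at $u=v(y)$ is $O(q)$. Minimizing over $u$ therefore lowers its value by only $O(q^2)$, which proves (c). ∎

*Common setting for Theorems 3 and 4.* Given $H$, put $\eta_0=1+|H|/r+r^3/b^2$ and $\zeta=C_1\eta_0\operatorname{sgn}H$. Apply Lemma 4 with
$$y_-=-d_--\zeta,\qquad y_+=b+d_++\zeta.$$
For the choices of $H$ below, the hypotheses of each theorem make $\eta_0/r$ as small as required. By Lemma 2, we can fix $N$ so that every level in $[r-3M,2r+3M]$ is at distance between $r/N$ and $Nr$ from $y_-$, and symmetrically for $y_+$. Also, $\lambda\le C/b^2$ and $\eta\le C\eta_0$.

Suppose that $|y-r|\le3M$ and $|y'-2r|\le3M$. Lemma 4(a) gives
$$f(y)-f(y')=2\ln\frac{2r+d_-+\zeta}{r+d_-+\zeta}+O(\eta_0/r).$$
Comparing with (5), we obtain
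$$\big(J_--f(y)+f(y')\big)\operatorname{sgn}H\ge(C_1/C-C)\,\eta_0/r,\tag{10}$$
where $C$ does not depend on $C_1$ or $H$. The mirrored inequality holds at the upper end. We take $C_1$ large.

*Proof of Theorem 3.* Take $H=-C_2w^3/n^2$ with $C_2$ large.

*Step 1: an unconstrained process.* Start from $Y_0=b/2$ and use the recursion in (2). Outside episodes, apply $u_t=v(Y_{t-1})$ as long as $r+2M<Y_{t-1}<b-r-2M$.

When $Y$ falls to a level at most $r+2M$, that level exceeds $r$. Run an episode of the restricted form in Lemma 2, with cost at most $J_-+1/r$, driven by the arrivals that subsequently enter the window. During it $Y\le3r$, and it ends in $[2r,2r+3M]$. Proceed symmetrically at the upper end.

Let $\bar y$ be the projection of $y$ onto $[3r,b-3r]$, and put
$$D(y)=\min\{\bar y,b-\bar y\},\qquad p(y)=\frac{|H|}{C_3D(y)^4}.$$
Since $\rho\le CD$, we can fix $C_3$ so that $p\le|H|/(32\rho^4)$ in the interior.

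Consider the sum of $c(u_t)+p(Y_{t-1})$ over an interior step or an episode, plus the resulting change in $f(Y)$. For an interior step, its conditional mean is at most $\lambda$ by Lemma 4(b). In an episode, the expected sum of $p$ is at most $C|H|/r^2\le C\eta_0/r$ by Lemma 2. The conditional mean for an episode is therefore nonpositive by (10). Summing, and completing the last episode if necessary, gives
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\big(c(u_t)+p(Y_{t-1})\big)\le\lambda.\tag{11}$$

*Step 2: violations require a large oscillation.* Put $X_t=Y_t-(S_{t+w}-S_t)$. Call a block $[s,s+n]$ with $s\ge w$ *bad* if $X_t\notin[0,b]$ for some $t$ in it. Let $\Omega$ be the oscillation of $S$ on $[s,s+2w]$. We claim that, at such a time $t$,
$$\Omega\ge D(Y_t)/3\ge r.\tag{12}$$
By symmetry, suppose that $X_t<0$. If $Y_t\ge r$, then $\Omega>Y_t\ge D(Y_t)/3$. Otherwise, $t$ lies inside a lower episode that began at some time $t_0$. Condition (4) excludes $t\ge t_0+w$. Since the controls in the episode are nonnegative,
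$$0>X_t\ge Y_{t_0}-(S_{t_0+w}-S_t)\ge r-\Omega.$$
In this case $D(Y_t)=3r$, so (12) follows.

Every passage of $Y$ between two levels in $[3r,b-3r]$ contains a crossing made entirely of interior steps. The oscillation of $\bar Y$ on $[s-w,s+n]$ is therefore at most $\Omega+Cw/r\le\Omega+Cr$.

Let $\hat X_t$ be the projection of $X_t$ onto $[0,b]$. Within the block, $|\hat X_t-\bar Y_t|\le3r+\Omega$. With (12), these facts show that every bad block satisfies
$$D(Y_{s-w})\le C\Omega,\qquad|\hat X_{s+n}-\hat X_s|\le C\Omega.\tag{13}$$

*Step 3: repair.* Partition time into blocks of length $n$, with an independent uniformly random offset. On each bad block, replace $X$ by a bridge from $\hat X_s$ to $\hat X_{s+n}$. The pieces fit together because $\hat X=X$ on the other blocks. Apart from finitely many initial slots, the new path lies in $[-\sqrt n,b+\sqrt n]$ and uses window at most $w+n$.

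The pair $(\Omega,\Xi)$ is independent of $Y_{s-w}$. By (13), the Cauchy–Schwarz inequality, and (6) with $p=4$ and $p=8$, the conditional expected repair cost of a block is at most
$$C\,\frac wn\,\Pr\{C\Omega\ge D(Y_{s-w})\mid Y_{s-w}\}^{1/2}\le\frac{Cw^3}{nD(Y_{s-w})^4}\le n\,p(Y_{s-w}).$$
The last inequality holds for large $C_2$, since the preceding constants do not depend on $H$.

Each time $s$ starts a block with probability $1/n$. Thus (11) gives $G(b+2\sqrt n,w+n)\le\lambda$. Finally, $\pi/\sqrt\lambda=b+d_-+d_+-2C_1\eta_0$. ∎

*Proof of Theorem 4.* Take $H=C_N$ and any $(b,w)$-process with $u_t\in I$. Its projected level lies in $[-Mw,b+Mw]$ and has steps of size at most $2M$.

Decompose time recursively as follows. If $r<Y_s<b-r$, take one interior step. If $Y_s\le r$, continue until $Y$ has risen by at least $r$. If $Y_s\ge b-r$, continue until it has fallen by at least $r$.

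For a stretch of the second kind, let $S'_t=S_{s+w+t}-S_{s+w}$, and let $U'_t$ be the sum of its first $t$ controls. For $t\ge w$,
$$r+S'_{t-w}+U'_t\ge Y_s+S'_{t-w}+U'_t=X_{s+t}\ge0.$$
Conditionally on the seed and $(\xi_j)_{j\le s+w}$, the stretch is therefore an episode. If it is unfinished at the horizon $T$, finish it in one extra slot with the control that makes the total rise exactly $r$. It remains an episode, and the added cost is bounded independently of $T$.

Let $J\ge J_-$ be its conditional cost. Since $\lambda r^2$ is small, Lemma 2 gives
$$J-\lambda\mathbb E\tau\ge J-C\lambda r^2(1+J)\ge J_--C\eta_0/r.\tag{14}$$
At most $2+Mw/r$ episodes precede the first visit to $(r,b-r)$. By (14), their contribution to $\mathbb E\sum(c(u_t)-\lambda)$ is bounded below independently of $T$.

Every later lower episode starts within $2M$ of $r$ and ends within $2M$ of $2r$. By (10) and (14), its sum of $c(u_t)-\lambda$ plus the change in $f(Y)$ has nonnegative conditional mean. The same holds for upper episodes and, by Lemma 4(c), for interior steps.

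Since $f$ is bounded, summing gives $G(b,w)\ge\lambda$. Here $\pi/\sqrt\lambda=b+d_-+d_++2C_1\eta_0$. ∎

*Proof of Proposition 1.* Theorem 4 with fixed $r$, together with monotonicity in $w$, bounds $\ell(b,w)$ above for fixed $w$. Theorem 3 with fixed $n=w=w_0\ge M^2$ and fixed $r$ bounds $\ell(b,2w_0)$ below. By Lemma 1,
$$\ell(b+4Mw_0,0)\ge\ell(b,2w_0)-4Mw_0.$$
This proves the first assertion.

Put $\psi(L)=L\phi(L^{-2})=\pi/\sqrt{\Lambda(L,1)}-L$. By Theorem 1, $\ell(b,w)/\sqrt w\to\psi(L)$ when $w\to\infty$ and $b/\sqrt w\to L\in(0,\infty)$.

For $r=K\sqrt w$ with $K$ large, let $\underline\Sigma_K$ and $\overline\Sigma_K$ be the lower and upper limits of $(d_-+d_+)/\sqrt w$ as $w\to\infty$. They are finite by Lemma 2. Apply Theorems 3 and 4 with $b=L\sqrt w$ and $n=\lceil\epsilon w\rceil$, where $0<\epsilon<1$ and $K\ge C/\epsilon$. Letting $w\to\infty$ and then $L\to\infty$ gives
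$$\limsup_{L\to\infty}\psi(L)\le\underline\Sigma_K\le\overline\Sigma_K\le\sqrt{1+\epsilon}\,\liminf_{L\to\infty}\psi(L)+2\sqrt\epsilon+\frac{C}{\epsilon^2K}.$$
Let $K\to\infty$ and then $\epsilon\to0$. It follows that $\psi$ has a finite limit $\kappa$, and that
$$\lim_{K\to\infty}\underline\Sigma_K=\lim_{K\to\infty}\overline\Sigma_K=\kappa.\tag{15}$$

Now let $w\to\infty$ with $w=o(b^2)$. Theorem 4 gives $\limsup\ell(b,w)/\sqrt w\le\overline\Sigma_K$. Apply Theorem 3 to the largest $w'$ with $w'+\lceil\epsilon w'\rceil\le w$, with the capacity reduced accordingly. This gives
$$\sqrt{1+\epsilon}\,\liminf\frac{\ell(b,w)}{\sqrt w}\ge\underline\Sigma_K-2\sqrt\epsilon-\frac{C}{\epsilon^2K}.$$
The last assertion follows from (15). ∎

*Proof of Proposition 2.*

*Upper bound.* Work in the Wiener model with window $1$ and large capacity $L$, and let $Y_t=X_t+W_{t+1}-W_t$. Put
$$z=1.6,\qquad d=z+1/z=2.225,\qquad k=\frac{\pi}{L+2d}.$$
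Let $f(y)=-2\ln\sin(k(y+d))$ on $[-z,L+z]$, extended by its tangents. Then $f$ is convex and $|f'|\le2z$. On $(-z,L+z)$,
$$u^2+f'u+\tfrac12f''\ge k^2\qquad\text{for all }u.\tag{16}$$

Suppose that $Y_s=y\le-z$ at a stopping time $s$ for the controller's information. Put $x=X_{s+1}=y+\int_s^{s+1}u_t\,dt\ge0$. Then $Y_{s+1}=x+Z$, where $Z$ is standard normal and independent of the information at time $s$. We have
$$\int_s^{s+1}u_t^2\,dt\ge(x-y)^2\ge y^2+2zx,\qquad f(x+Z)\ge f(Z)-2zx,$$
and $\mathbb Ef(Z)\ge f(0)$. Moreover,
$$f(y)-f(0)\le2\ln(dz)+2z(-z-y),\qquad y^2\ge z^2+2z(-z-y).$$
Conditionally on the information at time $s$, it follows that, for large $L$,
$$\mathbb E\left[\int_s^{s+1}u_t^2\,dt+f(Y_{s+1})\right]-f(y)\ge z^2-2\ln(1+z^2)>0.02\ge k^2.\tag{17}$$
The same holds if $Y_s\ge L+z$.

Use Itô's formula and (16) while $Y$ is in $(-z,L+z)$, and use (17) for one time unit whenever it is found outside. The terminal value of $f(Y)$ has bounded expectation, so $\Lambda(L,1)\ge k^2$. Hence $\kappa\le2d=4.45$.

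*Lower bound.* Now let $d=1.2$, $r=K\sqrt w$, and $g(y)=1/\max\{y+d,\delta\}$ with $\delta>0$ small. Define
$$Z_0=r,\qquad Z_t=Z_{t-1}+\xi_t+g_t,\qquad g_t=\frac{g(Z_{t-1}/\sqrt w)}{\sqrt w}.$$
Use the controls
$$u_t=\max\Big\{g_t,\ \max_{(t-w)^+\le j<t}\frac{-Z_j}{w}\Big\}.$$
They satisfy (4), because $r+S_j+U_{j+w}\ge Z_j+\sum_{j<t\le j+w}u_t\ge0$. The episode ends no later than the first time $\tau'$ at which $Z$ reaches $2r$.

By Donsker's theorem and the Lipschitz continuity of $g$, the rescaled $Z$ converges in law to the diffusion $d\tilde Z=g(\tilde Z)dt+dW$ started at $K$. Below $2K$, its drift is at least $1/(2K+d)$. Hence $\tau'/w$ and $\max_{t\le\tau'}(-Z_t)^+/\sqrt w$ have exponential tails, uniformly in $w$ and $\delta$. The costs are thus uniformly integrable in $w$, and
$$\limsup_{w\to\infty}J_\pm\le\mathbb E\int_0^{\tilde\tau}g(\tilde Z_t)^2dt+\mathbb E\int_0^{\tilde\tau}\big(m_t^2-g(\tilde Z_t)^2\big)^+dt.\tag{18}$$
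Here $\tilde\tau$ is the hitting time of $2K$, and $m_t=\max_{(t-1)^+\le s\le t}(-\tilde Z_s)^+$.

Since $g'\ge-g^2$, Itô's formula for a primitive of $2g$ bounds the first term of (18) by
$$2\ln\frac{2K+d}{K+d}=2\ln2-\frac dK+O(K^{-2}).$$

Until it hits $\delta$, the process $\tilde Z+d$ agrees with a three-dimensional Bessel process $V$. This hit has probability at most $\delta/K$. By the tail bounds above, letting $\delta\to0$ allows us to compute the second term with $V$. Its integrand is then
$$\int_0^d2(d-a)\,\mathbf 1\Big\{\min_{[(t-1)^+,t]}V<a,\ \ V_t>\frac1{d-a}\Big\}\,da.$$
Times $t\le1$ contribute $o(1/K)$. For $t>1$, apply the Markov property at $t-1$ and three standard facts:

- The expected occupation density of $V$ before it hits $2K+d$ is at most $2y^2\big(\frac1{K+d}-\frac1{2K+d}\big)\le y^2/K$.
- The process $V$ is reversible with respect to $y^2dy$.
- From $y>a$, it hits $a$ within unit time with probability $2(a/y)Q(y-a)$, where $Q$ is the standard normal tail.

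They bound the second term by $(\Theta+o(1))/K$, where
$$\Theta=4\int_0^da(d-a)\big(P_1(z_a)+aP_0(z_a)\big)\,da,$$
$$z_a=\frac1{d-a}-a,\qquad P_j(z)=\int_z^\infty x^jQ(x)\,dx.$$
With $\varphi$ the normal density, $P_0=\varphi-zQ$ and $P_1=\frac12\big((1-z^2)Q+z\varphi\big)$. Splitting the integral at $a=0.7$ gives the following values, with the last four columns rounded up.

| Range of $a$ | Lower bound on $z_a$ | $P_1$ | $P_0$ | $\int a(d-a)\,da$ | $\int a^2(d-a)\,da$ |
|---|---|---|---|---|---|
| $[0,0.7]$ | 0.8 | 0.1541 | 0.1203 | 0.1797 | 0.0772 |
| $[0.7,1.2]$ | 1.3 | 0.0781 | 0.0456 | 0.1084 | 0.0957 |

Thus $\Theta<0.1993$, and as $K\to\infty$,
$$\limsup_{w\to\infty}J_\pm\le2\ln2-\frac{d-\Theta-o(1)}{K}.$$
By (5) and (15), $\kappa\ge2(d-\Theta)>2$. ∎

## Appendix D: Proof of the Result in Section VI

*Proof of Proposition 3.* Let $a_0,\ldots,a_w$ be the optimal plan at time $t$. It causes no overflow and ends with an empty battery. Moving energy between adjacent slots gives the familiar conditions [5]: the power increases only after the battery has been emptied, and decreases only on entering a slot with a full battery.

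We first show that all $a_j\le M$. Suppose that the planned total is at most $(w+1)M$, as it is for $t=1$, and consider a maximal run of entries exceeding $M$. It cannot begin at an index $j>0$, since the battery would have just been emptied and so $a_j\le M$. It cannot end at an index $j<w$, since the battery cannot be full immediately after spending more than $M$. It would thus cover the whole plan, contradicting the bound on the total. The next planned total is $a_1+\cdots+a_w+E_{t+w+1}\le(w+1)M$, so the claim follows by induction.

Hence $X_t=B_t-A_t$ has controls $u_t=\mu-A_t\in I$. The plan is nonincreasing up to the first index $k$ at which it empties the battery, so
$$(k+1)a_0\ge X_{t-1}+E_t+\cdots+E_{t+k}.$$
With $\Omega_t$ the oscillation of $S$ on $[t-1,t+w]$, this gives $|Y_{t-1}|\le(w+1)|u_t|+2\Omega_t$. By (2),
$$\mathbb EY_t^2-\mathbb EY_{t-1}^2=\mathbb E(\xi_{t+w}+u_t)^2+2\,\mathbb E[Y_{t-1}u_t]\ge\tfrac12-(2w+3)\,\mathbb Eu_t^2-4\,\mathbb E[\Omega_t|u_t|].$$
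Average over $t$, and let $g=\limsup_TT^{-1}\sum_{t\le T}\mathbb Eu_t^2$. Since $Y$ is bounded, (6) yields $\frac12\le5wg+C\sqrt{wg}$. Therefore $g\ge1/(Cw)$, and the result follows from (1) and $c(u)\ge u^2/C$. ∎
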